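# Analytical Prediction of the Collapse Voltage in Networks of Current-Limited Grid-Forming Inverters

Claude

*Autonomous unpublished manuscript*

**Abstract**—During a voltage sag, grid-forming inverters reach their current limits one after another, and each activation can destroy the operating equilibrium. Closed-form predictions are known for one inverter. This paper derives them for any number of power-exporting inverters on a meshed network. The network has a uniform $R/X$ ratio, or is lossless and includes the filter capacitors, and the loadings lie within explicit bounds. An equilibrium is proved to exist at every grid voltage between two explicit values, the lower of which reduces to the known single-inverter formula. Under a node-wise strength condition, the operating point is unique in an explicit region and persists through every activation. If the inverters are also equally loaded after allowing for losses, the lower value is the exact collapse voltage, and no controller can reduce it. For linear inductive networks with arbitrary $R/X$ ratios, a terminal-voltage test certifies persistence when the saturated inverters inject reactive power. These results hold for resistive and inductive limiters alike, but stability differs. In the quasi-static model, inductive limiters make every certified point stable under first-order droop, and for any inertia if the network is lossless. Two inverters with circular limiters can instead be oscillatorily unstable although both power-angle slopes are positive.

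## I. Introduction

Grid-forming (GFM) inverters are expected to hold the voltage and frequency of converter-dominated power systems. They can carry little more than rated current, so a voltage sag drives them into current limitation [2]. A sustained sag can be ridden through at unchanged set-points only if an equilibrium survives.

The circular current limiter (CCL) scales the current reference without rotating it. With a frozen voltage integrator, it acts as a variable series resistance [3]. Other implementations act as a variable reactance [4], [5].

For one CCL inverter, Lin, Preece and Papadopoulos [1] showed that activation either removes the equilibrium at once or continues it as a saturated stable equilibrium point (satSEP). They gave a slope condition that separates the two outcomes, and a closed-form collapse voltage. A larger network enters their analysis through a Thevenin equivalent, evaluated along a numerical continuation, and each of their test systems contains one GFM inverter. With several inverters, this equivalent changes whenever a neighbour saturates, and the order of saturation is unknown in advance.

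Existing multi-inverter studies address other questions. Zhou and Gu [4] construct an energy function for lossless networks with inductive limiters, and estimate the region of attraction of a given stable equilibrium. The controls in [6], [7] are redesigned so that stability conditions for unsaturated operation carry over; the existence analysis in [6] concerns one inverter. Parallel saturated converters supplying a load are studied in [8]. None of these works gives a collapse voltage for a network.

Related ideas come from power-flow theory. Immediate instability at a generator limit goes back to Dobson and Lu [9]. Solvability tests based on the network impedance matrix appear in [10], [11], monotone-operator methods in [12], and order-theoretic results for radial networks in [13]. The models in [10]–[13] have fixed bus types.

This paper treats all combinations of limiter states together. The contributions are as follows.

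1. An explicit voltage $V_c$, obtained from one linear solve, is shown to guarantee equilibrium existence in meshed networks with a uniform impedance angle, under explicit loading and overvoltage bounds (Theorem 1(a)).
2. Under a node-wise version of the slope condition of [1], a single branch is shown to pass through all activations down to $V_c$. For equal loading after losses, $V_c$ is exact and optimal over all controllers, whatever the topology (Theorem 1(b), (c)).
3. For linear inductive networks with arbitrary $R/X$ ratios, a terminal-voltage test is derived under which activations can be classified (Theorem 2).
4. Positive power-angle slopes are shown to be insufficient for stability in CCL networks. A stability guarantee is proved for inductive limiters, with first-order droop or a lossless network.

Sections II and III introduce the bifurcations and the model. Section IV proves the main theorem, and Section V treats general networks and stability. Section VI gives examples, and Section VII concludes.

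## II. Boundary-Equilibrium Bifurcations

Each combination of active limiters defines a smooth subsystem. A boundary-equilibrium bifurcation occurs when a parameter change brings an equilibrium to a switching boundary [14]. It is a *persistence* if an admissible equilibrium continues on the other side, and a *non-smooth fold* if none remains nearby. Several limiters may switch together. The *collapse voltage* is the infimum of the grid voltages to which the operating branch can be continued during a sag.

## III. Piecewise-Smooth Modelling of Current-Limited Inverter Networks

### A. Limiter and Synchronisation Model

Inverter $k\in\{1,\dots,N\}$ has filter-capacitor voltage $v_k$, converter current $i_k$, and power $P_k+jQ_k=v_k\bar i_k$. Its current limit is $I_k$, its internal voltage is $E_k=V_ke^{j\delta_k}$, and its set-point is $P_k^*$. Throughout, the *loading* $p_k=P_k^*/I_k$ satisfies $0<p_k<V_k$. Write $\langle u,v\rangle=\operatorname{Re}(\bar uv)$. Vector inequalities are componentwise.

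The limiter inserts an impedance of angle $\vartheta_k\in[0,\pi/2]$:

$$E_k-v_k=\rho_ke^{j\vartheta_k}i_k,\qquad \rho_k\ge0,\quad |i_k|\le I_k,\quad \rho_k(I_k-|i_k|)=0. \tag{1}$$

The case $\vartheta_k=0$ is the CCL circuit of [1], [3], with the frozen integrator contribution set to zero as in [1]. The case $\vartheta_k=\pi/2$ is the *inductive limiter*. The angles obey

$$M_k\ddot\delta_k+D_k\dot\delta_k=P_k^*-P_k,\qquad M_k\ge0,\quad D_k>0. \tag{2}$$

An *equilibrium* satisfies (1), the network equations and $P=P^*$. An inverter is *saturated* if $|i_k|=I_k$.

### B. Operating Modes

An *operating point* is a solution $(v,i)$ of the network equations with $P=P^*$ at which every inverter is in one of three modes:

- $\mathrm N$: $|v_k|=V_k$ and $|i_k|\le I_k$;
- $\mathrm S^+$: $|v_k|\le V_k$, $|i_k|=I_k$ and $Q_k\ge0$;
- $\mathrm S^-$: $|v_k|\ge V_k$, $|i_k|=I_k$ and $Q_k\le0$.

The modes overlap on the switching boundaries. An operating point is *supporting* if no inverter is in $\mathrm S^-$.

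**Lemma 1.**

(i) A supporting operating point is an equilibrium for every choice of limiter angles. Conversely, an equilibrium with $Q_k\ge0$ at all saturated inverters is a supporting operating point.

(ii) With inductive limiters, every operating point is an equilibrium.

(iii) With CCLs, every equilibrium satisfies $|v_k|\le V_k$.

*Proof.* In mode N take $\rho_k=0$. For a saturated inverter, (1) holds for some $\delta_k$ exactly when

$$V_k^2=|v_k|^2+2\rho_k(P_k^*\cos\vartheta_k+Q_k\sin\vartheta_k)+\rho_k^2I_k^2$$

has a root $\rho_k\ge0$. If $Q_k\ge0$ or $\vartheta_k=0$, the right side increases from $|v_k|^2$ to infinity. This gives (i) and (iii). If $\vartheta_k=\pi/2$ and $Q_k<0$, it first decreases from $|v_k|^2$ to $p_k^2<V_k^2$. This gives (ii). In that case the smaller root is always chosen, so that $Q_k+\rho_kI_k^2<0$. ∎

### C. Continuation Across Limiter Activation

Consider an operating point with $Q_k\ne0$ at each saturated inverter. Put $\varsigma_k=-1$ in mode $\mathrm S^-$ and $\varsigma_k=1$ otherwise. Regard $i$ as a function of $v$ through the network. For nearby data, the nearby operating points are exactly the zeros of

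$$\Phi(v)=\Big(P_k-P_k^*,\ \max\{\varsigma_k(|v_k|^2-V_k^2),\ |i_k|^2-I_k^2\}\Big)_{k=1}^N. \tag{3}$$

An *active Jacobian* is formed by differentiating (3), using for each maximum any convex combination of the gradients of the terms that attain it.

**Lemma 2.** If all active Jacobians are nonsingular, the operating point has a locally unique continuation that is Lipschitz in the network parameters, set-points, references and limits. A supporting point remains supporting.

*Proof.* Clarke's implicit function theorem [15, Sec. 7.1] gives a locally unique Lipschitz solution of a Lipschitz equation when the $v$-block of every generalised Jacobian is nonsingular. These blocks are active Jacobians. The last statement follows by continuity. ∎

## IV. Analytical Conditions for Equilibria in Networks

### A. Network Model

**Assumption 1.** The network is fed from a grid voltage $g$ of magnitude $V_g$ and satisfies

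$$L(v-g\mathbf 1)=w,\qquad w:=e^{j\zeta}i,\qquad 0<\zeta\le\pi/2. \tag{4}$$

Here $L$ is real, symmetric and positive definite, has nonpositive off-diagonal entries, and $\beta:=L\mathbf 1\ge0$.

Put $\epsilon=\pi/2-\zeta$. The inverse of $L$, and of each principal submatrix, is entrywise nonnegative [16].

*Remark 1.* Assumption 1 covers three cases.

- Any meshed network of lines with a common $R/X$ ratio satisfies it after Kron reduction.
- A lossless inductive network with shunt capacitors satisfies it if its susceptance matrix $B$ is positive definite. Let $e_kg$, with $e_k>0$, be the open-circuit voltages. Divide $v_k,V_k$ by $e_k$ and multiply $i_k,I_k$ by $e_k$. Then $L=\operatorname{diag}(e)B\operatorname{diag}(e)$.
- The circuit of [1], with both its resistance and its capacitor, satisfies it (Section VI-A).

### B. Main Result

Define

$$z=L^{-1}I,\qquad r_k=z_k\cos\zeta,\qquad x_k=z_k\sin\zeta.$$

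Thus $r_k+jx_k$ is the voltage rise at node $k$ when all inverters inject full current in phase with the grid. With $[y]_+=\max(y,0)$, set

$$m=\max_k\,(p_k-r_k),\qquad s=\max_k\Big[x_k-\sqrt{V_k^2-(m+r_k)^2}\Big]_+,\qquad \boxed{V_c=\sqrt{m^2+s^2}}, \tag{5}$$

and let $\gamma=\arctan(s/m)$.

**Assumption 2.** The quantities in (5) are real, $m>0$, and for all $k$,

$$V_k\sin\epsilon<p_k,\qquad m+r_k<V_k\cos(\gamma+2\epsilon).$$

In a lossless network this requires only $V_c<V_k$. For $R/X=0.0875$, $V_k=1$ and $s=0$, it requires $p_k$ above about $0.087$ and $m+r_k$ below about $0.985$. It always implies $\gamma+2\epsilon<\pi/2$, and hence $\gamma<\zeta$ and $\zeta>\pi/4$.

The sag starts from a voltage $V_0>V_c$ that satisfies

$$L(V-V_0\mathbf 1)>-\sigma I,\qquad \sigma=\min_k\sin\big(\arccos(p_k/V_k)-\epsilon\big)>0. \tag{6}$$

If all references are equal and there are no shunts, $V_0$ may be the reference voltage. The same holds in a lossless network whose shunts are filter capacitors with $B_{c,k}V_k<\sigma I_k$.

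Choose the angle reference so that $g=V_ge^{-j\gamma}$, and write $v_k=a_k+jb_k=|v_k|e^{j\theta_k}$. The *operating region* is $\Omega=\prod_k\Omega_k$, where

$$\Omega_k=\{a+jb:\ a\ge m+r_k,\quad -a\tan\gamma\le b\le x_k-s\}.$$

**Theorem 1.** Let Assumptions 1 and 2 and condition (6) hold. Let the limiter angles be arbitrary in $[0,\pi/2]$.

(a) *Existence.* For every $V_g\in(V_c,V_0]$ there is a supporting operating point, and hence an equilibrium.

(b) *Persistence.* Suppose that

$$(m+r_k)^2+x_k^2<V_k^2\qquad\text{for all }k. \tag{7}$$

Then $V_c=m$, and for every $V_g\in(m,V_0]$ the region $\Omega$ contains exactly one operating point. It is supporting and depends locally Lipschitz continuously on $V_g$. Thus every activation on this branch is a persistence, and the branch has no saddle node.

(c) *Collapse.* Whatever controllers are used, no steady state with $P=P^*$ and $|i_k|\le I_k$ exists for

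$$V_g<m_{\rm av}:=\frac{\sum_kI_k(p_k-r_k)}{\sum_kI_k}.$$

Under (7), the collapse voltage therefore lies in $[m_{\rm av},m]$. If $p_k-r_k$ is the same for all $k$, it equals $m$. For such equal loading, (7) is sharp: if one of its inequalities is strictly reversed, no CCL equilibrium exists for $V_g$ near $m$.

(d) *Weak grids.* Suppose that $s>0$, that $p_k$, $z_k$ and $V_k$ do not depend on $k$, and that $z_k\le2m\sin\zeta$. Then no steady state with $P=P^*$, $|i_k|\le I_k$ and $|v_k|\le V_k$ exists for $V_g<V_c$. In particular, no CCL equilibrium exists there.

### C. Existence of an Equilibrium

The proof shows that the current mismatch points into $\Omega$ in every mode. The order of saturation is therefore never needed.

**Lemma 3.** Let $s\ge0$ be any number with $x_k-s<\sqrt{V_k^2-(m+r_k)^2}$ for all $k$. Define $V_c$, $\gamma$ and $\Omega$ from this $s$, and let Assumptions 1 and 2 hold. If $V_g>V_c$, then $\Omega$ contains an operating point, and none lies on its boundary.

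*Proof.* For $|v|\ge p_k$, let $\mathcal I_k(v)$ be the set of currents that deliver $P_k^*$ in one of the three modes. It is a segment if $|v|=V_k$ and a single point otherwise. The map $\mathcal I_k$ is bounded and has a closed graph. It is defined on $\Omega_k$, because $a\ge m+r_k\ge p_k$ there.

*Step 1: one inverter.* Drop the index $k$. Let $v\in\Omega_k$, $i\in\mathcal I_k(v)$ and $w=e^{j\zeta}i$.

In every mode, $Q\le I\sqrt{V^2-p^2}<IV\cos\epsilon$, while $P^*>IV\sin\epsilon$. Hence

$$\operatorname{Im}(\bar vw)=P^*\cos\epsilon-Q\sin\epsilon>0. \tag{8}$$

In mode $\mathrm S^+$, $w=Ie^{j\psi}$ with $\psi=\theta+\zeta-\arccos(p/|v|)$. Since $p\le a$ and $p/|v|>\cos\zeta$, we have $|\theta|\le\arccos(p/|v|)<\zeta$. Therefore

$$-\gamma\le\theta<\psi\le\zeta,\qquad\text{with }\psi<\zeta\text{ if }a>p. \tag{9}$$

Both ends of the edge $a=m+r$ lie in the disc $|v|<V$. For the upper end this is the hypothesis on $s$, and for the lower end it is Assumption 2. The mode on this edge is thus $\mathrm S^+$, and (9) with $\gamma<\zeta$ gives

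$$\operatorname{Re}w\ge I\cos\zeta\qquad\text{if }a=m+r. \tag{10}$$

Finally,

$$\operatorname{Im}w\le I\sin\zeta,\qquad\text{strictly if }a>p. \tag{11}$$

For $|v|<V$ this follows from (9). For $|v|\ge V$, the point is off the edge just considered, so $a>p$. The currents with $|i|\le I$ and $\operatorname{Im}w\ge I\sin\zeta$ form the convex hull of the arc $Ie^{j\phi}$, $0\le\phi\le2\epsilon$. On this arc the power is $I|v|\cos(\theta-\phi)$. It is at least $Ia$ if $\theta\ge\phi$, and at least $IV\cos(\gamma+2\epsilon)$ if $\theta<\phi$. Both values exceed $P^*$. Power is linear in $i$, so no current in the hull delivers $P^*$. This proves (11).

*Step 2: the mismatch points inwards.* Let $v\in\Omega$ and $i_k\in\mathcal I_k(v_k)$, and put $F=w-L(v-g\mathbf 1)$. The vectors

$$h^1=a-m\mathbf 1-r,\qquad h^2=x-s\mathbf 1-b,\qquad h^3=\operatorname{Im}(e^{j\gamma}v)$$

are nonnegative on $\Omega$. Using $Lz=I$, $m=V_c\cos\gamma$ and $s=V_c\sin\gamma$ gives

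$$\begin{aligned}
Lh^1&=\operatorname{Re}(w-F)-I\cos\zeta+(V_g-V_c)\beta\cos\gamma,\\
Lh^2&=I\sin\zeta-\operatorname{Im}(w-F)+(V_g-V_c)\beta\sin\gamma,\\
Lh^3&=\operatorname{Im}\big(e^{j\gamma}(w-F)\big).
\end{aligned} \tag{12}$$

If $h^n_k=0$, then $(Lh^n)_k\le0$. Together with (10), (11) and (8), respectively, this yields

- $\operatorname{Re}F_k\ge0$ where $h^1_k=0$;
- $\operatorname{Im}F_k\le0$ where $h^2_k=0$;
- $\operatorname{Im}(e^{j\gamma}F_k)>0$ where $h^3_k=0$.

Thus $F$ lies in the tangent cone of the polyhedron $\Omega$ at $v$.

*Step 3: a fixed point.* Let $\Pi$ be the Euclidean projection onto $\Omega$, let $\tau=1/\|L\|$, and consider

$$(v,i)\ \mapsto\ \{\Pi(v+\tau F)\}\times\prod_k\mathcal I_k(v_k).$$

The map $v\mapsto v-\tau Lv$ is a strict contraction, $\Pi$ is nonexpansive, and the currents are bounded. Hence the displayed map sends $(\Omega\cap\mathcal B)\times\prod_k\{|i_k|\le I_k\}$ into itself for a sufficiently large closed ball $\mathcal B$ centred in $\Omega$. It has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. There $F$ lies in both the normal cone and the tangent cone of $\Omega$. Hence $F=0$, and the fixed point is an operating point.

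*Step 4: no boundary solutions.* Let $F=0$ and suppose that $h^1_k=0$. Then (10) and (12) force $\beta_k=0$ and $h^1_l=0$ at every neighbour $l$. Repeating this gives $\beta=0$ on a connected component, contradicting the positive definiteness of $L$. So $h^1>0$. Now (11) is strict, so $Lh^2>0$ and $h^2>0$. Step 2 excludes $h^3_k=0$. ∎

**Lemma 4.** Under Assumption 1 and (6), every operating point with $V_g\le V_0$ is supporting.

*Proof.* Otherwise, some inverter $k$ in $\mathrm S^-$ attains $\max_l(|v_l|-V_l)\ge0$. The signs of $L$ and $\beta$ give

$$\frac{\langle v_k,w_k\rangle}{|v_k|}\ge\big(L(|v|-V_g\mathbf 1)\big)_k\ge\big(L(V-V_g\mathbf 1)\big)_k>-\sigma I_k.$$

In mode $\mathrm S^-$, the left side equals $-I_k\sin(\arccos(p_k/|v_k|)-\epsilon)\le-\sigma I_k$. This is a contradiction. ∎

*Proof of Theorem 1(a).* Increase $s$ slightly, keeping $V_c<V_g$ and the strict inequalities of Assumption 2. Apply Lemmas 3, 4 and 1(i). ∎

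### D. Condition for Persistence

Assume (7), so that $s=\gamma=0$ and Lemma 3 applies directly.

**Lemma 5.** At a supporting operating point in the interior of $\Omega$, all active Jacobians are nonsingular.

*Proof.* We have $\theta_k\in(0,\zeta)$, because $0<b_k<x_k$ and $a_k>r_k$. At saturated inverters, $Q_k>0$ because $|v_k|>p_k$, and (9) gives $\psi_k\in(0,\zeta)$.

Choose one active term in each maximum of (3). Let $S$ contain the nodes where the current term is chosen, and $T$ the others. With $Z=L_{SS}^{-1}\ge0$ and $G=-ZL_{ST}\ge0$, equation (4) becomes

$$\begin{aligned}
v_S&=Zw_S+Gv_T+V_gZ\beta_S,\\
w_T&=-G^{\mathsf T}w_S+(L_{TT}+L_{TS}G)v_T-V_g(\beta_T+G^{\mathsf T}\beta_S).
\end{aligned}$$

Use $y=(w_S,v_T)$ as coordinates. Put $\alpha_k=\arg y_k$, and $\alpha_0=0$ for the grid. Since $P_k=\operatorname{Re}(e^{j\zeta}v_k\bar w_k)$, at fixed $|y|$ we have

$$P_k=\text{const}+\begin{cases}\ \ \sum_{l\ne k}c_{kl}\cos(\zeta+\alpha_l-\alpha_k),&k\in S,\\[1mm] -\sum_{l\ne k}c_{kl}\cos(\zeta+\alpha_k-\alpha_l),&k\in T.\end{cases}$$

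The sums include $l=0$, and $c_{kl}\ge0$. Moreover, $c_{kl}>0$ if $L_{kl}<0$, and $c_{k0}>0$ if $\beta_k>0$.

All the cosine arguments lie in $(0,\pi)$. Hence $J=\partial P/\partial\alpha$ has nonpositive off-diagonal entries and nonnegative row sums. Every row is linked through nonzero entries to a row with positive sum. Such a matrix is a nonsingular M-matrix [16], so $\det J>0$.

In the coordinates $(\alpha_k,|y_k|^2)$, the chosen Jacobian of (3) is block triangular with determinant $\det J$. Each change from $(\operatorname{Re}y_k,\operatorname{Im}y_k)$ to $(\alpha_k,|y_k|^2)$ has determinant $-2$. The change from $v$ to $y$ has real determinant $(\det L_{SS})^2$. In the original coordinates the determinant is therefore

$$(-2)^N(\det L_{SS})^2\det J,$$

whose sign does not depend on $S$. By multilinearity, the determinant of any active Jacobian is a convex combination of these numbers, so it is nonzero. ∎

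*Proof of Theorem 1(b).* Deform the network into $N$ separate inverters:

$$L_\lambda=(1-\lambda)L+\lambda\operatorname{diag}(I_k/z_k),\qquad0\le\lambda\le1.$$

Each $L_\lambda$ satisfies Assumption 1 and $L_\lambda z=I$. Hence $m$, $\Omega$, Assumption 2 and (7) are unchanged. Multiplying (6) by $L^{-1}$ gives $V-V_0\mathbf 1>-\sigma z$. This is (6) for $\lambda=1$, so (6) holds for all $\lambda$.

Consider the operating points in $\Omega$ for $(\lambda,V_g)\in[0,1]\times(m,V_0]$. They form a relatively closed set, which is bounded because $|v_k-V_g|\le z_k$. By Lemmas 3 and 4 they exist, are interior, and are supporting. By Lemmas 5 and 2, each is isolated and continues uniquely. Their number is therefore finite and locally constant, hence constant. It remains to prove uniqueness for one inverter.

Put $\ell=z/I$ and $i=d-jc$. The power equation and (4) give

$$P^*=V_gd+\ell|i|^2\cos\zeta,\qquad |v|^2=V_g^2+2\ell P^*\cos\zeta-\ell^2|i|^2\cos2\zeta+2V_g\ell c\sin\zeta,$$

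where $\cos2\zeta<0$. Suppose one solution is in $\mathrm S^+$. Then $c,d>0$ by (9). A different solution has $|i'|\le I$, hence $d'\ge d$, hence $c'<c$, and hence $|v'|<|v|\le V$. It is therefore also in $\mathrm S^+$, which forces $d'=d$ and $c'=c$, a contradiction.

Otherwise all solutions are in mode N. There $\ell P=V^2\cos\zeta-VV_g\cos(\zeta+\theta)$, which is strictly increasing on $(0,\zeta)$. Uniqueness follows, and Lemma 2 gives the Lipschitz dependence. ∎

*Remark 2.* The branch contains the usual pre-sag operating point under the condition $(m+r_k)^2+z_k^2<V_k^2$, which is (7) in the lossless case. Indeed, let all inverters be in mode N with $|\theta_k|<\pi/2$. Since $|b_k|\le z_k$, we get $a_k>m+r_k$. A node of smallest angle with $\theta_k\le0$ would have $\operatorname{Im}(\bar v_kw_k)\le0$ by (4), contradicting (8). The argument for (11) now applies and gives $b=L^{-1}\operatorname{Im}w\le x$. Hence $v\in\Omega$.

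### E. Collapse Voltage

*Proof of Theorem 1(c).* Take the grid phasor real. Since $L^{-1}\ge0$, any steady state within the current limits satisfies

$$\sum_kP_k=V_g\sum_k\operatorname{Re}i_k+i^{\mathsf H}L^{-1}i\,\cos\zeta\le V_g\sum_k\operatorname{Re}i_k+\sum_kr_kI_k. \tag{13}$$

With $P=P^*$, this gives $V_g\ge m_{\rm av}$. For equal loading and $V_g=m$, it forces $i=I$, so $v_k=m+r_k+jx_k$. If one of these voltages exceeds $V_k$ in magnitude, Lemma 1(iii) and compactness exclude CCL equilibria for $V_g$ near $m$. ∎

*Proof of Theorem 1(d).* Drop the indices of the common values. Here $\beta_k=I_k/z$, so summing (4) gives

$$v_{\rm av}=V_g+ze^{j\zeta}i_{\rm av},\qquad v_{\rm av}=\frac{\sum I_kv_k}{\sum I_k},\quad i_{\rm av}=\frac{\sum i_k}{\sum I_k}.$$

We have $|v_{\rm av}|\le V$, $|i_{\rm av}|\le1$ and, by (13), $V_g\operatorname{Re}i_{\rm av}\ge m$.

Suppose $m\le V_g<V_c$. Write $m=V_g\cos\gamma'$ with $\gamma'\in[0,\pi/2)$, and put $s'=V_g\sin\gamma'<s$. Then $i_{\rm av}$ lies in the convex hull of the arc $e^{j\phi}$, $|\phi|\le\gamma'$.

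Let $v'=V_g+ze^{j(\zeta+\gamma')}$. Since $zs'\le2ms'\sin\zeta\le V_g^2\sin\zeta$, the angle $\theta'$ of $v'$ lies in $(0,\zeta]$. On the arc, $\cos(\phi+\zeta-\theta')$ is therefore smallest at $\phi=\gamma'$. Hence

$$|v_{\rm av}|\ge\langle e^{j\theta'},v_{\rm av}\rangle\ge|v'|=\sqrt{(m+r)^2+(x-s')^2}>V,$$

a contradiction. ∎

## V. Slope Condition and Stability in General Networks

Assumptions 1 and 2 are now replaced by the following.

**Assumption 3.** The network satisfies $i=Y(v-v^0)$. There is a real symmetric positive definite matrix $B$, with nonpositive off-diagonal entries, such that $-\operatorname{Im}(u^{\mathsf H}Yu)\ge u^{\mathsf H}Bu$ for all $u\in\mathbb C^N$.

This allows inductive lines with arbitrary $R/X$ ratios, impedance loads, filter capacitors and several sources, provided the full susceptance matrix is positive definite. One takes $B$ to be its Schur complement onto the inverter nodes. Indeed, $u^{\mathsf H}Yu$ is the full quadratic form at one extension of $u$, and the Schur complement minimises the susceptance form over all extensions.

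In this section $w=ji$, so that $\bar v_kw_k=Q_k+jP_k$. At an operating point with $Q_k\ne0$ at all saturated inverters, define

$$\kappa_k=\begin{cases}Q_k/V_k^2,&|i_k|<I_k,\\ I_k^2/Q_k,&\text{mode }\mathrm S^+,\\ 0,&\text{mode }\mathrm S^-.\end{cases}$$

The point is *regular* if $B-\operatorname{diag}(\kappa)$ is positive definite.

**Theorem 2.** Let Assumption 3 hold, and put $\hat x=B^{-1}I$.

(a) An operating point is regular if

$$|v_k|^2>p_k^2+\hat x_k^2\qquad\text{for all }k. \tag{14}$$

In a lossless network, every point of the branch in Theorem 1(b) is also regular.

(b) A regular point has a locally unique Lipschitz continuation under all small changes of the data. If it is supporting, every activation there is a persistence, for all limiter angles.

(c) Let all limiters be CCLs. At a regular point, let exactly one inverter $k$ be in $\mathrm S^-$, with $|v_k|=V_k$. For nearby data at which the continuation has $|v_k|>V_k$, no equilibrium exists nearby. The activation is then a non-smooth fold.

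(d) With inductive limiters, a regular point is a locally asymptotically stable equilibrium of (1), (2) in two cases: if all $M_k=0$, or if the network is lossless ($jY=B$) and all $M_k>0$. The values $D_k>0$ are arbitrary.

*Proof.* (a) A symmetric matrix with nonpositive off-diagonal entries is positive definite if it maps some positive vector to a positive vector [16].

Under (14), use $\hat x$. In mode $\mathrm S^+$, $Q_k=I_k\sqrt{|v_k|^2-p_k^2}>I_k\hat x_k$. At an unsaturated inverter, $Q_k<I_kV_k$ and $\hat x_k<V_k$. In all cases $\kappa_k\hat x_k<I_k=(B\hat x)_k$.

On the lossless branch, use $b>0$. Write $w_k=c_k+jd_k$, so that $(Bb)_k=d_k$. Direct expansion gives

$$d_k-\kappa_kb_k=\begin{cases}a_kP_k/V_k^2,&|i_k|<I_k,\\ c_kP_k/Q_k,&\text{mode }\mathrm S^+.\end{cases}$$

Both expressions are positive, the second by (9).

(b) For any variation compatible with the network, Assumption 3 gives

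$$\sum_k\langle\Delta v_k,\Delta w_k\rangle\ge\Delta v^{\mathsf H}B\Delta v. \tag{15}$$

At one node, write $\Delta v=v(u+j\Delta\theta)$, $\Delta w=w(\mu+j\Delta\psi)$ and $\xi=Q\Delta\theta-Pu$. Then $\xi^2\le|i|^2|\Delta v|^2$, and

$$\Delta P=Q\Delta\psi-\xi+P\mu,\qquad Q\langle\Delta v,\Delta w\rangle=\xi^2+\xi\Delta P+(P^2+Q^2)u\mu. \tag{16}$$

If $u=0$, then also

$$\langle\Delta v,\Delta w\rangle=\Delta\theta\,\Delta P+Q\,\Delta\theta^2. \tag{17}$$

A kernel vector of an active Jacobian has $\Delta P=0$ at every node. It has $u=0$ at unsaturated nodes, $u\mu\le0$ in $\mathrm S^+$, and $u\mu\ge0$ in $\mathrm S^-$. In each case, (16) or (17) gives $\langle\Delta v_k,\Delta w_k\rangle\le\kappa_k|\Delta v_k|^2$. Regularity and (15) force $\Delta v=0$. Lemmas 2 and 1(i) now apply.

(c) Suppose $v'$ is a nearby CCL equilibrium. Then $|v'_k|\le V_k$. Replace the reference of inverter $k$ by $|v'_k|$. For these data, $v'$ is an operating point with inverter $k$ in mode N. The continued point is also an operating point, with inverter $k$ in $\mathrm S^-$. The two differ, contradicting the local uniqueness in (b).

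(d) For inductive limiters, (1) states that $w_k$ is a subgradient of $I_k|\cdot|$ at $E_k-v_k$. By (15), the circuit equations form a maximal, strongly monotone inclusion for $E-v$. They therefore have a unique solution, which is Lipschitz in $\delta$ [17]. Take a point of differentiability near the equilibrium, and a variation $\Delta\delta$.

At an unsaturated node, $u=0$ and $\Delta\theta=\Delta\delta$. So (17) gives

$$\Delta\delta\,\Delta P=\langle\Delta v,\Delta w\rangle-Q|\Delta v|^2/V^2.$$

At a saturated node, $|i|$ is at its maximum, so $\mu=0$. Also $\bar Ew=Q^E+jP$, where $Q^E=Q+\rho I^2\ge Q$ has the sign of $Q$ by the choice of root in Lemma 1. Differentiation gives $\Delta P=Q^E(\Delta\psi-\Delta\delta)$. With (16),

$$\Delta\delta\,\Delta P=\langle\Delta v,\Delta w\rangle-\frac{\xi^2}{Q}+\Delta P^2\Big(\frac1Q-\frac1{Q^E}\Big),$$

and the last term is nonnegative.

In both cases $\Delta\delta_k\Delta P_k\ge\langle\Delta v_k,\Delta w_k\rangle-(\kappa_k+o(1))|\Delta v_k|^2$ as the point approaches the equilibrium. On a switching boundary this uses $Q/V^2\le I^2/Q$ for $Q>0$. The same relations bound $|\Delta\delta|$ by a constant times $|\Delta v|$. Summing, and using (15) and regularity, gives $\Delta\delta^{\mathsf T}\Delta P\ge\eta|\Delta\delta|^2$ almost everywhere in a ball, for some $\eta>0$. The Lipschitz map $P(\delta)$ is thus strongly monotone in that ball.

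If $M=0$, then $\sum_kD_k(\delta_k-\delta_k^*)^2$ is a strict Lyapunov function at the equilibrium $\delta^*$. If the network is lossless, then $P=\nabla W$, where

$$W(\delta)=\min_v\Big\{\tfrac12(v-v^0)^{\mathsf H}B(v-v^0)+\sum_kI_k|E_k-v_k|\Big\}.$$

This is the potential of [4] for an ideal limiter. It is a Moreau envelope in $E$, with gradient $w$. The function $W-P^{*\mathsf T}\delta$ is strongly convex near $\delta^*$ and has its minimum there. Adding $\frac12\sum_kM_k\dot\delta_k^2$ gives an energy with derivative $-\sum_kD_k\dot\delta_k^2$, and LaSalle's principle completes the proof. ∎

*Remark 3.* Each inverter can monitor (14) from its own terminal voltage and one precomputed number $\hat x_k$. The threshold cannot be lowered in general. In a lossless network with equal loading that satisfies (7), all the inequalities in (14) become equalities at the collapse voltage.

## VI. Application

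### A. Recovery of the Single-Inverter Formulas

Let $A=(1-B_cX_g)^2+B_c^2R_g^2$ and $H=X_g-B_c(R_g^2+X_g^2)>0$, as in [1]. The inverter sees a source of magnitude $V_g/\sqrt A$ behind the impedance $(R_g+jH)/A$. Hence $r=R_gI/A$ and $x=HI/A$.

Condition (7) becomes $A\sqrt{I^2V^2-P^{*2}}>HI^2$, which is the slope condition $C^->0$ of [1, eq. (21)]. The physical threshold $\sqrt A\,V_c$ equals the lower collapse voltage [1, eq. (29)] in both of its cases. For $R_g=0.021$, $X_g=0.24$, $B_c=0.066$ and $I=V=1$, it is $0.668$ at $P^*=0.70$ and $0.933$ at $P^*=0.97$. These are the values reported in [1].

### B. Meshed Networks

Consider any lossless network without shunts, with $V_k=1$, $p_k\le0.7$ and $x_k\le0.71$. Theorem 1 gives a branch that persists for all $0.7<V_g\le1$, whatever the number of inverters and the order of saturation. With inductive limiters the branch is stable, by Theorem 2. If all loadings equal $0.7$, the collapse voltage is exactly $0.7$ for every such network.

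### C. Oscillatory Instability with Circular Limiters

Connect two inverters with $V_k=I_k=1$ to a common bus through reactances of $0.05$. Connect that bus to the grid through a reactance of $0.1$. Take

$$V_g=0.785,\qquad P^*=(0.688,\ 0.1598).$$

Then $w_1=0.6+0.8j$ and $w_2=0.96+0.28j$ give an exact operating point, with

$$v=(0.971+0.148j,\ \ 0.989+0.122j),\qquad Q=(0.701,\ 0.9836).$$

Both inverters are in $\mathrm S^+$. The point satisfies (14) and lies on the branch of Theorem 1(b). It is therefore stable with inductive limiters.

With CCLs, $E_k\bar i_k=P_k^E+jQ_k$, where $P_k^E=P_k+\rho_k=\sqrt{1-Q_k^2}$. Writing $w_k=e^{j\psi_k}$, and $l$ for the other inverter,

$$\begin{aligned}
P_k&=V_g\sin\psi_k+0.1\sin(\psi_k-\psi_l),\\
Q_k&=V_g\cos\psi_k+0.15+0.1\cos(\psi_k-\psi_l).
\end{aligned}$$

Combining these with $\Delta Q_k=P_k^E(\Delta\delta_k-\Delta\psi_k)$ gives

$$\frac{\partial P}{\partial\delta}=\begin{pmatrix}0.551&-0.08\\-0.08&0.8336\end{pmatrix}\begin{pmatrix}\rho_1&0.06\\-0.06&\rho_2\end{pmatrix}^{-1}\operatorname{diag}(P^E)\approx\begin{pmatrix}1.131&-1.536\\8.378&1.129\end{pmatrix}.$$

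Here $P^E\approx(0.71316,\ 0.18036)$ and $\rho\approx(0.02516,\ 0.02056)$.

Both slopes $\partial P_k/\partial\delta_k$ are positive, but the eigenvalues are $\nu\approx1.130\pm3.588j$. For identical inverters, (2) is unstable when $M(\operatorname{Im}\nu)^2>D^2\operatorname{Re}\nu$. The droop gain and filter cut-off of [1] correspond to $D=1/(0.02\cdot120\pi)$ and $M=D/31.4$. For these values the inequality reads $3.09>1.13$, and the unstable poles are approximately $4.65\pm20.9j\ \mathrm s^{-1}$.

The equilibrium thus exists and passes each inverter's slope test, but it is not a satSEP. The skew-symmetric coupling in the middle factor has no counterpart for one inverter.

## VII. Conclusion

The single-inverter collapse formula of [1] extends to meshed networks of any size with a uniform impedance angle. Within the stated loading and overvoltage bounds, it guarantees an equilibrium. Under the strength condition (7), one branch survives every activation, and for equal loading the formula is exact and cannot be improved by any controller. This branch is the same for all limiter angles from resistive to inductive, whereas its stability depends on the limiter.

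Several questions remain open. For unequal loading, the collapse voltage is only bracketed. When (7) fails, existence is proved, but uniqueness and continuity of the branch are not. Constant-power loads and synchronous machines are not modelled, and the stability results neglect line and inner-loop dynamics.
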